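\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{assume}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\FB}{R^{\rm FB}}

\begin{document}

\title{Multidimensional Screening with\\ Sequentially Acquired Seller Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-product monopolist can draw i.i.d.\ signals, from a regular statistical model, about a buyer's additive valuations. With a fixed sample of $n$ signals, her revenue is known to fall short of the first-best by an amount of order $\sqrt{(\ln n)/n}$. We ask what she can achieve with $n$ signals \emph{on average} if she commits to a rule for drawing them after the buyer has reported his valuations, while the buyer remains free to walk away. We find the exact convergence rate for every number of sampling rounds. With $k\geq 2$ rounds, the logarithm is replaced by the $k$-fold iterated logarithm. With unlimited rounds it disappears: the gap is asymptotic to $\Lambda/\sqrt{en}$, where $\Lambda$ is an explicit function of the prior and the Fisher information. Pure bundling attains all these rates, constants included. With two or more goods, separate sales can attain them under any fixed number of rounds, but never under unlimited rounds. The same orders of convergence can be reached by simply revising a posted price after each refusal, even if the buyer foresees every signal.
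\end{abstract}

\section{Introduction}

A seller who tailors her offer to data about the buyer makes two decisions: how much data to collect, and what to offer once she has it. \citet{FII}, henceforth FII, study the second decision for a monopolist with a set $G$ of goods. Their seller sees $n$ independent signals about the buyer's valuations $\theta$ and then screens him. Although optimal multi-good mechanisms are hard to describe, FII obtain a sharp asymptotic result. The optimal revenue falls short of the first-best by
\begin{equation}\label{eq:FII}
(1+o(1))\,\E[\lambda^G(\theta)]\sqrt{\frac{\ln n}{n}},
\end{equation}
where $\lambda^G(\theta)/\sqrt n$ is the standard error in estimating the value of the grand bundle. Pure bundling attains this rate, and separate sales do not.

By (\ref{eq:FII}), the seller gives up an unbounded multiple of her statistical error. She does so because a refusal is final. It costs her the whole sale, so she lowers her price until refusals are very rare. Yet a refusal is also the occasion on which more data would be most useful to her. This suggests the question of this paper: How close can the seller get to the first-best if she can go back to the data after hearing from the buyer, and which selling format should she then use?

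We keep FII's goods, preferences and signals, and change the timing. The seller commits to a procedure and the buyer reports his type. The seller then draws signals in at most $k$ rounds, choosing the size of each round in light of the report and the earlier signals. Finally she presents a menu, which the buyer may decline at no cost. The expected number of signals must not exceed $n$.

Our main result (Theorem~\ref{thm:main}) shows that the smallest attainable gap to the first-best is asymptotic to
\[
\underbrace{\Lambda\sqrt{\frac{\ln n}{3n}}}_{\text{one round}},\qquad
\underbrace{\Lambda\sqrt{\frac{2\ln\ln n}{3n}}}_{\text{two rounds}},\qquad
\underbrace{\Lambda\sqrt{\frac{2\ln\ln\ln n}{3n}}}_{\text{three rounds}},\qquad\ldots,\qquad
\underbrace{\frac{\Lambda}{\sqrt{en}}}_{\text{unlimited rounds}},
\]
where $\Lambda=(\E[\lambda^G(\theta)^{2/3}])^{3/2}$. Thus, each additional round shrinks the gap by an unbounded factor. In every case, the rate is attained by a mechanism that sells nothing but the grand bundle.

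The improvement in order comes from combining sampling with screening. If the sample size responds only to the data, or only to the report, the gap remains of order $\sqrt{(\ln n)/n}$. If the sample size can never exceed $n$, even the constant in (\ref{eq:FII}) is unchanged, so merely concealing the data from the buyer has no first-order value (Proposition~\ref{prop:needed}).

The comparison of selling formats also changes (Theorem~\ref{thm:sep}). With any fixed number of rounds, separate sales attain the optimal rate if and only if, for almost every type, no bundle is harder to estimate than the grand bundle. This holds, for example, when the Fisher information is diagonal. With unlimited rounds and at least two goods, bundling is again strictly better.

The mechanisms that attain the exact constants use randomization and rebates, and they rely on the buyer not knowing the signals when he reports. The orders of convergence need none of this. It is enough to post a price for the grand bundle and, after each refusal, to post a new price based on a larger sample. This works even if the buyer knows all future prices (Proposition~\ref{prop:reprice}).

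The proof of Theorem~\ref{thm:main} has three steps. First, we reduce the seller's problem to one of testing the buyer's report. The rent she must concede is the largest product of the size of a lie and the probability that the lie goes undetected. Second, we solve this testing problem. With finitely many rounds, the size of the first round is randomized so that lies of different sizes are equally profitable, which produces the factor $3$. With unlimited rounds, the solution is a one-sided sequential probability ratio test, which produces the factor $e$. Finally, with many goods we show that lies in a single direction already force this rent on every mechanism, whatever bundles or lotteries it offers.

\subsection{Related Literature}

The closest paper is FII, from which we take the environment, the convergence rate criterion and the coefficients $\lambda^B$. Their bound on optimal revenue uses a Gaussian approximation of the posterior and a relaxed problem in which the buyer can misreport only along certain lines. We use the same direction of misreporting, but replace the rest of the argument by a change of measure that remains valid at stopping times. This also extends (\ref{eq:FII}) to a seller who conceals her data.

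A signal that the buyer does not observe can let the seller extract all or almost all surplus through side bets \citep{CM,MR}. We exclude such bets by giving the buyer a right to withdraw, as in \citet{KS}. For one good and an exogenous signal, \citet{FLLT} bound the ratio of revenues under concealed and public signals subject to ex-post participation. Their Example~1 pays the buyer's entire rent on a rare and accurate signal. We borrow this device, which is related to the rare audits with large rewards in \citet{BS}. Their bounds are constant factors in revenue and do not address the vanishing gap to the first-best.

We also relate to work on verification that is costly but perfect \citep{Townsend,BDL} or noisy \citep{BK,HWB,MWB}. Here the accuracy of verification results from a stopping rule, and the object of interest is the tradeoff between rent and expected sample size. \citet{GS} study a principal who acquires information sequentially under moral hazard. In \citet{CGR}, it is the agent who generates the evidence and decides when to stop.

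Our statistical tools are classical: the sequential probability ratio test and the information bound on sample sizes \citep{Wald}, and one-sided tests that stop only to reach one of the two conclusions \citep{Robbins}. A $k$-fold iterated logarithm also governs the identification of the best coins in $k$ rounds \citep{AAAK}. The mechanism design problem, its reduction to a testing problem, and the exact rates appear to be new.

\section{Setting}\label{sec:model}

A seller (``she'') has a finite set $G$ of goods, which she values at zero. A buyer (``he'') privately knows his type $\theta\in\Theta\subseteq\R^{|G|}_{++}$, drawn from a density $h$. If he receives each good $g$ with probability $q_g$ and pays $t$, his utility is $q\cdot\theta-t$. Write $\one^B$ for the indicator vector of a bundle $B\subseteq G$. The \textbf{\textit{first-best revenue}} is $\FB:=\E[\one^G\cdot\theta]$.

Conditional on $\theta$, signals $x_1,x_2,\ldots$ are i.i.d.\ with distribution $P_\theta$ and density $f(\cdot,\theta)$. The seller also has an independent randomization device $\xi$. Let $\F_m:=\sigma(\xi,x_1,\ldots,x_m)$, and write $\PP_\theta$ and $\E_\theta$ for probabilities and expectations given $\theta$.

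A \textbf{\textit{mechanism}} assigns to each report $r\in\Theta$, in a jointly measurable way:
\begin{itemize}
\item a sample size $N^r$, which is an $(\F_m)$-stopping time that is almost surely finite under every type;
\item an $\F_{N^r}$-measurable menu, that is, a compact set of pairs $(q,t)\in[0,1]^G\times\R$ that contains $(0,0)$, together with an item $(q^r,t^r)$ of this menu that is optimal for type $r$.
\end{itemize}
Let $u^r(\theta)\geq0$ be type $\theta$'s utility from his favorite item on this menu. The buyer reports before $\xi$ and the signals are drawn. We require incentive compatibility and a budget for signals:
\begin{gather}
U(\theta):=\E_\theta[u^\theta(\theta)]\geq\E_\theta[u^r(\theta)]\quad\text{for all }\theta,r\in\Theta,\tag{IC}\label{eq:IC}\\
\E[N^\theta]\leq n.\tag{B}\label{eq:B}
\end{gather}
The seller's revenue is $\E[t^\theta]$. In both the revenue and (\ref{eq:B}), the expectation is also over $\theta$. Since $(0,0)$ is always available, participation is voluntary after the signals are drawn, including after a lie. FII's model is the special case in which $N^r=n$ and the menu depends only on the signals.

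A mechanism uses \textbf{\textit{$k$ rounds}} if there are $0=N_0^r\leq N_1^r\leq\cdots\leq N_k^r=N^r$ such that each $N_j^r$ is $\F_{N^r_{j-1}}$-measurable. Thus, the size of a round is fixed before any of its signals is seen. We write $k=\infty$ when there is no restriction. A mechanism uses \textbf{\textit{(pure) bundling}} if each menu consists of a price for the grand bundle. It uses \textbf{\textit{separate sales}} if each menu consists of a price for each good, at which the buyer can purchase any subset. Prices may depend on the whole report and on all observed signals, and may be infinite. Let $R^{\rm SB}_{n,k}$, $R^{\rm bd}_{n,k}$ and $R^{\rm sep}_{n,k}$ be the suprema of revenue over general, bundling and separate sales mechanisms that use $k$ rounds and satisfy (\ref{eq:IC}) and (\ref{eq:B}).

The following conditions are maintained throughout.

\begin{assume}\label{asp}\
\begin{enumerate}
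\item $\Theta$ is compact, its boundary has Lebesgue measure zero, and $h$ is continuous and strictly positive on $\Theta$.
\item For $\theta$ in an open neighborhood of $\Theta$, the densities $f(x,\theta)$ are strictly positive and $C^2$ in $\theta$. The matrix $H(x,\theta):=-\nabla_\theta^2\ln f(x,\theta)$ is bounded, and Lipschitz in $\theta$ uniformly in $x$.
\item The Fisher information $I(\theta):=\E_\theta[H(x_1,\theta)]$ is positive definite on $\Theta$.
\item $P_\theta\neq P_{\theta'}$ for distinct $\theta,\theta'\in\Theta$.
\end{enumerate}
\end{assume}

These are the conditions of FII that we need, with the null boundary and global identifiability stated explicitly. They cover Gaussian signals and FII's logistic model of past purchases. As in FII, let
\[
\lambda^B(\theta):=\sqrt{\one^B\cdot I(\theta)^{-1}\one^B},
\]
so that $\lambda^B(\theta)/\sqrt m$ is the asymptotic standard error in estimating the value of $B$ from $m$ signals.

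\section{Main Results}

\subsection{Optimal Convergence Rate}

Define
\[
\Lambda:=\left(\E\big[\lambda^G(\theta)^{2/3}\big]\right)^{3/2},\qquad L_0:=\sqrt n,\qquad L_k:=\max\{\ln L_{k-1},1\}.
\]
For large $n$ we have $L_1=\frac12\ln n$. For fixed $k\geq2$, $L_k$ is asymptotic to the $k$-fold iterated logarithm of $n$. We write $a_n\sim b_n$ if $a_n/b_n\to1$.

\begin{thm}\label{thm:main}
Let $k\geq1$ be fixed or, more generally, let $k$ depend on $n$ in such a way that $L_k\to\infty$. Then
\begin{equation}\label{eq:finite}
\FB-R^{\rm SB}_{n,k}\sim\FB-R^{\rm bd}_{n,k}\sim\Lambda\sqrt{\frac{2L_k}{3n}}.
\end{equation}
With unlimited rounds,
\begin{equation}\label{eq:infinite}
\FB-R^{\rm SB}_{n,\infty}\sim\FB-R^{\rm bd}_{n,\infty}\sim\frac{\Lambda}{\sqrt{en}}.
\end{equation}
\end{thm}

Thus, for every fixed $k$ and all large $n$, bundling with $k+1$ rounds earns more than any mechanism with $k$ rounds. This remains true if the latter is given any fixed multiple of the signal budget. To match the revenue in (\ref{eq:infinite}), a seller with a fixed sample needs at least $(e-o(1))\,n\ln n$ signals.

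The exponent $2/3$ comes from dividing the budget among types. The mechanisms we construct spend on type $\theta$ a number of signals proportional to $\lambda^G(\theta)^{2/3}$. By Jensen's inequality, $\Lambda\leq\E[\lambda^G(\theta)]$, with equality when $\lambda^G$ is constant.

With $k=1$ the sample size responds to the report but not to the data, and the gap has the same order as in FII. The next result treats two other restrictions.

\begin{prop}\label{prop:needed}\
\begin{enumerate}
\item Among mechanisms that satisfy (\ref{eq:IC}) and never draw more than $n$ signals, the smallest gap to the first-best is asymptotic to $\E[\lambda^G(\theta)]\sqrt{(\ln n)/n}$.
\item Among mechanisms that satisfy (\ref{eq:IC}) and (\ref{eq:B}) and whose stopping time does not depend on the report, the gap is at least $(1-o(1))\Lambda\sqrt{(\ln n)/(3n)}$, even with unlimited rounds.
\end{enumerate}
\end{prop}

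Hence, to improve the order of convergence, the seller must occasionally take a very large sample, and she must use both the report and the data to decide when.

\subsection{Bundling vs.\ Separate Sales}

Let $\overline\lambda(\theta):=\max_{B\subseteq G}\lambda^B(\theta)$ and $\overline\Lambda:=(\E[\overline\lambda(\theta)^{2/3}])^{3/2}$.

\begin{thm}\label{thm:sep}
For $k$ as in (\ref{eq:finite}),
\begin{equation}\label{eq:sepfinite}
\FB-R^{\rm sep}_{n,k}\sim\overline\Lambda\sqrt{\frac{2L_k}{3n}}.
\end{equation}
Thus, separate sales attain the optimal rate if and only if $\overline\lambda(\theta)=\lambda^G(\theta)$ for almost all $\theta$. With unlimited rounds and $|G|\geq2$, they never do:
\begin{equation}\label{eq:sepinfinite}
\liminf_{n\to\infty}\frac{\FB-R^{\rm sep}_{n,\infty}}{\FB-R^{\rm bd}_{n,\infty}}>1.
\end{equation}
\end{thm}

In FII, the loss from separate sales is governed by $\sum_g\lambda^{\{g\}}$, because each price needs its own safety margin. Here the seller can test the report as a whole and withhold all goods if it fails. What she cannot prevent is that the buyer understates his value for some bundle and then buys only that bundle. This is why $\max_B\lambda^B$ appears.

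\begin{ex}
If $I(\theta)^{-1}$ has no negative entries, then $\overline\lambda=\lambda^G$. This includes FII's model of past purchases, where $I(\theta)$ is diagonal. With two goods and Gaussian signals with variances $\sigma^2$ and correlation $\varrho$, we have $\Lambda=\sigma\sqrt{2(1+\varrho)}$ and $\overline\Lambda=\max\{\sigma,\Lambda\}$. So for fixed $k$, separate sales attain the optimal rate exactly when $\varrho\geq-1/2$.
\end{ex}

\subsection{Revising a Posted Price}

A \textbf{\textit{repricing scheme}} has no reports and no randomization. In round $j$, the seller draws a predetermined number of fresh signals and posts a price $p_j$ for the grand bundle. If the buyer accepts, the game ends. Otherwise it moves to the next round, if there is one. The buyer has no cost of waiting and uses an optimal stopping rule. He knows his type and the prices posted so far, and he may have any further information about past or future signals.

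\begin{prop}\label{prop:reprice}
There is a constant $C$ with the following property. For all $n\geq4$ and $k\geq1$, some repricing scheme with at most $k$ rounds draws at most $n$ signals in expectation and earns at least $\FB-C\sqrt{L_k/n}$, whatever the buyer knows about the signals.
\end{prop}

FII interpret the signals as personal records that the buyer already knows. Proposition~\ref{prop:reprice} applies under this interpretation, with $n$ the expected number of records that the seller reads. Combined with Theorem~\ref{thm:main}, it also identifies the number of rounds needed to remove the logarithm. Let $\ln^*n$ be the number of times the logarithm must be applied to $n$ to reach a value of at most $1$.

\begin{cor}\label{cor:rounds}
For every sequence of positive integers $k=k_n$, the gaps $\FB-R^{\rm SB}_{n,k}$ and $\FB-R^{\rm bd}_{n,k}$ have exact order $\sqrt{L_k/n}$. They are $O(n^{-1/2})$ if and only if $k_n\geq\ln^*n-O(1)$.
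\end{cor}

\section{Main Ideas behind Theorem~\ref{thm:main}}\label{sec:ideas}

This section is informal; the appendix contains complete proofs. Until Section~\ref{sec:many}, suppose there is one good and signals are distributed $\mathcal N(\theta,1)$.

\subsection{Reduction to a Testing Problem}

Say that report $r$ \emph{passes} if the seller ends up offering the good at a price of at most $r$. A lost sale costs a constant, so truthful reports can fail with probability at most about $n^{-1/2}$. Since type $r+\Delta$ can report $r$ and walk away if the report fails,
\begin{equation}\label{eq:rent}
U(r+\Delta)\geq\Delta\,\PP_{r+\Delta}(r\text{ passes}).
\end{equation}

Conversely, given a test, the seller can hold the rent down to roughly the maximum over $\Delta$ of the right-hand side. A uniform discount would not achieve this, because a liar who passes would collect the discount too. Instead, she charges essentially the reported value. With a small probability she takes a very large sample, and she pays a rebate if it confirms the report. Such audits use a negligible share of the budget, and a significant lie almost never earns the rebate.

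\subsection{Finitely Many Rounds}

A test based on $m$ signals that rejects the truth with probability $e^{-L}$ passes all lies up to about $\sqrt{2L/m}$. With one round, the seller needs $e^{-L}\approx n^{-1/2}$, that is, $L=L_1$. With two rounds, a rejection in the first round only triggers a second sample, of size about $nL_1$. She can afford this with probability a little below $1/L_1$, so the first test needs only $L=\ln L_1=L_2$. Each further round takes another logarithm.

A first round of $n$ signals would therefore leave the rent $\sqrt{2L_k/n}$. But this is wasteful, since large lies are caught almost surely and need only be caught often enough. Suppose the first round has $3nV^2$ signals, with $V$ uniform on $[0,1]$. The mean is still $n$, and a lie $\Delta$ passes when $V\leq\sqrt{2L_k/(3n)}/\Delta$. No lie then earns more than $\sqrt{2L_k/(3n)}$.

\subsection{Unlimited Rounds}

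Now the seller can keep sampling until she is satisfied. Let report $r$ pass at the first $m$ with
\[
\sum_{i=1}^m(x_i-r)\leq\frac{m-n}{2\sqrt n}.
\]
A truthful report passes with probability one, after about $n$ signals on average. A lie $\Delta=y/\sqrt n$ with $y>1/2$ passes with probability about $e^{1/2-y}$. The gain $ye^{1/2-y}/\sqrt n$ is largest at $y=1$, where it equals $1/\sqrt{en}$.

No test does better. An average of $n$ signals carries Kullback--Leibler information $1/2$ against the lie $\Delta=1/\sqrt n$. Hence, a test that almost always passes the truth passes this lie with probability at least about $e^{-1/2}$.

\subsection{Many Goods}\label{sec:many}

Any mechanism whose revenue is close to the first-best must almost always give a truthful buyer nearly the whole grand bundle. So (\ref{eq:rent}) holds with gain $\one^G\cdot\Delta$, regardless of what else is on the menu. Among lies that are equally hard to detect, the most profitable ones point in the direction $I(r)^{-1}\one^G$. These give the lower bounds.

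Under bundling, lies that preserve $\one^G\cdot\theta$ bring no gain, and the optimal sequential test ignores small lies of this kind. Under separate sales they are profitable. With finitely many rounds, guarding against all directions at once is free to first order, because the critical value $\sqrt{2L_k}$ diverges. With unlimited rounds it is not free, which leads to (\ref{eq:sepinfinite}).

\section{Discussion}

\textbf{Costly signals.} Suppose there is no budget, but each signal costs $c$. Minimizing the sum of (\ref{eq:infinite}) and $cn$ over $n$ shows that, as $c\to0$, the seller's total loss under unlimited rounds is asymptotic to
\[
3\left(\frac{c}{4e}\right)^{1/3}\E\big[\lambda^G(\theta)^{2/3}\big].
\]
With a sample size fixed in advance, it has order $(c\ln(1/c))^{1/3}$.

\textbf{Limitations.} Our sharp results are asymptotic, and iterated logarithms grow too slowly for (\ref{eq:finite}) to be a numerical approximation at realistic sample sizes. All results assume that the seller can commit. The lower bounds concern a buyer who does not know the signals when he reports. For a buyer who does, we prove only the guarantee in Proposition~\ref{prop:reprice}. Finally, we do not determine the limit in (\ref{eq:sepinfinite}).

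\appendix

\section{Appendix: Main Proofs}

Appendix~\ref{app:prelim} collects statistical preliminaries. Appendices~\ref{app:lower} and \ref{app:upper} prove the lower and upper bounds in (\ref{eq:finite})--(\ref{eq:sepfinite}). The remaining subsections prove (\ref{eq:sepinfinite}), the propositions and the corollary.

Let $d:=|G|$, let $|\cdot|$ be the Euclidean norm, and let $\|y\|_\theta:=\sqrt{y\cdot I(\theta)y}$. By Cauchy--Schwarz, $\one^B\cdot y\leq\lambda^B(\theta)\|y\|_\theta$. The positive constants $c,C$ may change from line to line. They, and all $O(\cdot)$ and $o(\cdot)$ terms, are uniform in types and reports, but may depend on auxiliary quantities that are held fixed as $n\to\infty$.

\subsection{Preliminaries}\label{app:prelim}

\begin{lem}\label{lem:llr}
The map $I(\cdot)$ is Lipschitz near $\Theta$. Moreover, there is $c_0>0$ such that the following holds. Let $r\in\Theta$, $\theta,\delta\in\R^d$ and $a\in\R$ satisfy $\omega:=|\theta-r|+(1+|a|)|\delta|\leq c_0$. Then $Y:=\ln\frac{f(x,r+\delta)}{f(x,r)}$ satisfies
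\begin{gather*}
\E_\theta[Y]=\delta\cdot I(r)(\theta-r)-\tfrac12\|\delta\|_r^2+O(|\delta|\omega^2),\\
\E_\theta[Y^2]=\|\delta\|_r^2+O(|\delta|^2\omega),\qquad \E_\theta[Y^4]=O(|\delta|^4),\\
\E_\theta[e^{aY}]=1+a\,\delta\cdot I(r)(\theta-r)+\tfrac{a(a-1)}2\|\delta\|_r^2+O(|a||\delta|\omega^2).
\end{gather*}
\end{lem}

\begin{proof}
Let $s:=\nabla_\theta\ln f(x,\theta)$. For $\theta$ near $\Theta$ and small $y$, uniformly in $x$,
\[
\ln\frac{f(x,\theta+y)}{f(x,\theta)}=y\cdot s-\tfrac12\,y\cdot H(x,\theta)y+O(|y|^3).
\]
The exponential of the left-hand side has mean one under $P_\theta$, and $H$ is bounded. Taking $y$ along the coordinate axes gives $\E_\theta[e^{c|s|}]\leq C$. Expanding the mean of the exponential in $y$ then gives $\E_\theta[s]=0$ and $\E_\theta[ss^\top]=I(\theta)$. It follows that ${\rm KL}(P_\theta,P_{\theta+y})=O(|y|^2)$. By Pinsker's inequality, $P_\theta$ is Lipschitz in $\theta$ in total variation. Since $H$ is bounded and Lipschitz, $I$ is Lipschitz.

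Next, integrating $\nabla_\theta\ln f(x,\cdot)$ from $r$ to $r+\delta$ and expanding around $\theta$,
\[
Y=\delta\cdot s+\delta\cdot H(x,\theta)(\theta-r-\delta/2)+O(|\delta|\omega^2).
\]
This gives the three moment estimates. For small $c_0$ it also gives $\E_\theta[|Y|^3e^{|aY|}]=O(|\delta|^3)$. The last claim follows from a second-order expansion of $e^{aY}$, using $|a||\delta|\leq\omega$.
\end{proof}

\begin{lem}\label{lem:est}
For each $\eta\in(0,1)$ there are estimators $\hat\theta_m$ based on $m$ signals, with values in a compact neighborhood of $\Theta$ on which $I$ is Lipschitz and positive definite, such that for all $\theta\in\Theta$, $m\geq1$ and $z\geq0$,
\begin{align}
\PP_\theta\big(\sqrt m\,\|\hat\theta_m-\theta\|_\theta>(1+\eta)z\big)&\leq Ce^{-z^2/2}+Ce^{-cm},\label{eq:sharp}\\
\PP_\theta\big(\sqrt m\,|\hat\theta_m-\theta|>z\big)&\leq Ce^{-cz^2}.\label{eq:crude}
\end{align}
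\end{lem}

\begin{proof}
Fix a small $\kappa>0$. We first build a rough estimator, following \citet{Yatracos}. By compactness, continuity and identifiability, there is $\zeta>0$ such that types at distance at least $\kappa$ have signal distributions at total variation distance at least $5\zeta$. Take a finite subset of $\Theta$ that is $\zeta$-dense in total variation, and consider the sets $\{x:f(x,\theta')>f(x,\theta'')\}$ for pairs of its points. Let $\tilde\theta$ be the point whose probabilities for these sets are closest, in the maximum norm, to their empirical frequencies. By Hoeffding's inequality, except with probability $Ce^{-cm}$, all frequencies are less than $\zeta$ away from their true values. In that case $P_{\tilde\theta}$ is less than $4\zeta$ away from the distribution of the point nearest to $\theta$, and so less than $5\zeta$ away from $P_\theta$. Hence $|\tilde\theta-\theta|<\kappa$.

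Let $\hat\theta_m$ maximize the likelihood on the closed ball of radius $\kappa$ around $\tilde\theta$. Let $\Delta:=\hat\theta_m-\theta$, and let $\bar s$ be the average score at $\theta$. Except with probability $Ce^{-cm}$, the ball contains $\theta$ and, again by Hoeffding's inequality, the average of $H(x_i,\theta)$ is within $\kappa$ of $I(\theta)$. On this event, optimality of $\hat\theta_m$ on a convex set gives
\[
0\leq\Delta\cdot\frac1m\sum_{i=1}^m\nabla_\theta\ln f(x_i,\hat\theta_m)\leq\Delta\cdot\bar s-(1-O(\kappa))\|\Delta\|_\theta^2,
\]
so $\|\Delta\|_\theta\leq(1+O(\kappa))|I(\theta)^{-1/2}\bar s|$.

There is a finite set of unit vectors $y$ such that $|b|\leq(1+\kappa)\max_y y\cdot b$ for all $b\in\R^d$. Each variable $Z=y\cdot I(\theta)^{-1/2}s$ has mean zero, variance one and a uniformly bounded exponential moment. So $\E_\theta[e^{aZ}]\leq e^{(1+\kappa)a^2/2}$ for $a$ in some interval $[0,a_\kappa]$. By Chernoff's bound, the sample mean of $Z$ exceeds $t\geq 0$ with probability at most $\exp(-m\min\{t,a_\kappa\}^2/(2+2\kappa))$. A union bound gives (\ref{eq:sharp}) when $\kappa$ is small. Since $|\Delta|$ is bounded, only $z=O(\sqrt m)$ matters in (\ref{eq:crude}), which therefore follows from (\ref{eq:sharp}).
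\end{proof}

\begin{lem}\label{lem:com}
Fix $\eta\in(0,1]$. For all small enough $\delta\neq0$, all $r\in\Theta$, all $z\geq0$, all stopping times $\tau$ and all $D\in\F_\tau$,
\[
\PP_{r+\delta}\big(D\cap\{\tau\|\delta\|_r^2\leq2z\}\big)\leq\big(\PP_r(D)\,e^{(1+\eta)^2z}\big)^{\eta/(1+\eta)}.
\]
\end{lem}

\begin{proof}
The event on the left lies in $\F_m$ for $m=\lfloor2z/\|\delta\|_r^2\rfloor$. By H\"older's inequality, its probability is at most $\PP_r(D)^{\eta/(1+\eta)}(\E_r[e^{(1+\eta)Y}])^{m/(1+\eta)}$. By Lemma~\ref{lem:llr}, $\E_r[e^{(1+\eta)Y}]\leq\exp(\eta(1+\eta)^2\|\delta\|_r^2/2)$ for small $\delta$.
\end{proof}

We prove (\ref{eq:finite})--(\ref{eq:sepfinite}) together. For (\ref{eq:finite}) and (\ref{eq:infinite}), set $B(\theta):=G$ and $\Lambda_*:=\Lambda$. For (\ref{eq:sepfinite}), let $B(\theta)$ be a measurable maximizer of $\lambda^B(\theta)$ and set $\Lambda_*:=\overline\Lambda$. In both cases let $\lambda(\theta):=\lambda^{B(\theta)}(\theta)$ and $w:=(\lambda/\Lambda_*)^{2/3}$. These functions are Lipschitz and bounded away from zero, and
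\begin{equation}\label{eq:w}
\E[w(\theta)]=1,\qquad\lambda/\sqrt w=\Lambda_*w.
\end{equation}
When $k$ is finite and $L_k\to\infty$, write $\ell_j:=L_{k+1-j}$. For large $n$,
\[
\ell_1=L_k,\qquad\ell_{j+1}=e^{\ell_j},\qquad\ell_k=\tfrac12\ln n,\qquad\ell_{k+1}=\sqrt n.
\]
Since $\ell_{j+1}\geq2\ell_j$, we have $k\leq\ln n$, and $\sum_j\ell_j^{-a}\to0$ for each fixed $a>0$.

\subsection{Lower Bounds on the Revenue Gap}\label{app:lower}

Take mechanisms satisfying (\ref{eq:IC}) and (\ref{eq:B}) along some sequence $n\to\infty$; for (\ref{eq:sepfinite}), these are separate sales mechanisms. Their gaps to the first-best are
\begin{equation}\label{eq:gap}
\Gamma_n=\E[U(\theta)]+\E[(\one^G-q^\theta)\cdot\theta],
\end{equation}
and both terms are nonnegative. All our lower bounds are $O(\sqrt{(\ln n)/n})$, so we may assume that $\Gamma_n=O(\sqrt{(\ln n)/n})$.

Let $K$ be a compact subset of the interior of $\Theta$ that is a finite disjoint union of compact sets on each of which $B(\cdot)$ is constant. By inner regularity and Assumption~\ref{asp}.1, its prior probability can be made arbitrarily close to one. The vector field
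\[
v(r):=\frac{I(r)^{-1}\one^{B(r)}}{\lambda(r)\sqrt{w(r)}}
\]
is Lipschitz on $K$ and satisfies $\|v(r)\|_r^2=1/w(r)$ and $\one^{B(r)}\cdot v(r)=\lambda(r)/\sqrt{w(r)}$.

Let $\Lambda_K:=\E[\one_K\lambda/\sqrt w]$. We define two joint laws of a report and signals. Under both, $r$ has density $\one_Kh\lambda/(\Lambda_K\sqrt w)$. Signals are drawn from $P_r$ under $\sP$, and from $P_{r+\varepsilon v(r)}$ under $\sQ_\varepsilon$. Write $\sE$ for expectation under $\sP$, and let
\[
A^r:=\{q_g^r\geq1-1/\ln n\text{ for all }g\},\qquad T:=N^r/w(r),\qquad T_j:=N_j^r/w(r).
\]
We drop the superscript $r$ when the report is random. By (\ref{eq:gap}), (\ref{eq:w}) and (\ref{eq:B}),
\begin{equation}\label{eq:P}
\sP(A^c)\leq C\Gamma_n\ln n\leq n^{-1/2+o(1)},\qquad\sE[T]\leq\beta n,\quad\text{where }\beta:=\Lambda_*/\Lambda_K.
\end{equation}
Note that $\beta\downarrow1$ as the probability of $K$ tends to one.

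\begin{lem}\label{lem:rent}
Let $\varepsilon=\varepsilon_n\to0$ be positive. Uniformly over measurable $\chi:\Theta\to[0,\infty]$,
\begin{equation}\label{eq:shift}
\E[\one_K(\theta)\,\chi(\theta+\varepsilon v(\theta))]\leq(1+o(1))\,\E[\chi(\theta)],
\end{equation}
and the same holds with a constant vector in place of $v$. Moreover,
\begin{equation}\label{eq:rentbound}
\Gamma_n\geq(1-o(1))\,\varepsilon\Lambda_K\,\sQ_\varepsilon(A).
\end{equation}
\end{lem}

\begin{proof}
For small $\varepsilon$, the map $\psi(r)=r+\varepsilon v(r)$ sends $K$ into $\Theta$ and has an inverse with Lipschitz constant $1+O(\varepsilon)$. So $\psi^{-1}$ expands Lebesgue measure by a factor of at most $1+O(\varepsilon)$. Also $h(r)/h(\psi(r))\to1$ uniformly. This gives (\ref{eq:shift}).

Suppose type $\psi(r)$ reports $r$ and $A^r$ occurs. In the case of (\ref{eq:finite}) and (\ref{eq:infinite}), he can take $(q^r,t^r)$. Since $q^r\cdot r\geq t^r$, this gives him at least $\varepsilon q^r\cdot v(r)=(1-o(1))\,\varepsilon\,\one^G\cdot v(r)$. In the case of (\ref{eq:sepfinite}), type $r$ buys every good on $A^r$, so each good $g$ costs at most $r_g$. Buying $B(r)$ then gives him at least $\varepsilon\one^{B(r)}\cdot v(r)$. Off $A^r$ his utility is nonnegative. Hence, by (\ref{eq:IC}),
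\[
U(\psi(r))\geq(1-o(1))\,\varepsilon\,\frac{\lambda(r)}{\sqrt{w(r)}}\,\PP_{\psi(r)}(A^r).
\]
Integrating over $K$ and applying (\ref{eq:shift}) and (\ref{eq:gap}) gives (\ref{eq:rentbound}).
\end{proof}

\noindent\textbf{Finitely many rounds.} Fix $\eta\in(0,1)$ and let $z_j:=(1+\eta)^{-3}\ell_j$. Pass to a subsequence along which $\Gamma_n/(\Lambda_K\sqrt{2z_1/n})$ converges to its lower limit $\gamma$, which we may assume to be finite. Fix $y>0$, set $\varepsilon:=\sqrt{2z_1/(ny)}$, and define
\[
D_j:=\{\varepsilon^2T_j>2z_j\}\quad(1\leq j\leq k),\qquad D_{k+1}:=A^c.
\]
Given $r$, the event $D_{j+1}$ belongs to $\F_{N_j^r}$. For $j<k$, Markov's inequality gives
\[
\sP(D_{j+1})\leq\frac{\beta\ell_1}{y\,\ell_{j+1}}=\frac{\beta\ell_1}{y}e^{-\ell_j}.
\]
Together with (\ref{eq:P}) for $j=k$, this shows that $\sP(D_{j+1})\leq e^{-(1-o(1))\ell_j}$, uniformly in $1\leq j\leq k$. Apply Lemma~\ref{lem:com} with $\delta=\varepsilon v(r)$ and $\tau=N_j^r$, and average over $r$ using Jensen's inequality. For large $n$ this gives
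\[
\sQ_\varepsilon(D_{j+1}\setminus D_j)\leq\big(\sP(D_{j+1})\,e^{\ell_j/(1+\eta)}\big)^{\eta/(1+\eta)}\leq e^{-c\ell_j}.
\]
Summing over $j$,
\begin{equation}\label{eq:chain}
\sQ_\varepsilon(A^c)\leq\sQ_\varepsilon(D_1)+o(1)=\sQ_\varepsilon(T_1>ny)+o(1).
\end{equation}
By (\ref{eq:rentbound}), $\limsup\sQ_\varepsilon(A)\leq\gamma\sqrt y$. Hence
\begin{equation}\label{eq:tail}
\liminf_n\sQ_\varepsilon(T_1>ny)\geq1-\gamma\sqrt y.
\end{equation}
Now $T_1$ depends only on $(r,\xi)$, so it has the same law under $\sQ_\varepsilon$ and $\sP$. By (\ref{eq:P}) and Fatou's lemma,
\[
\beta\geq\liminf_n\int_0^\infty\sP(T_1>ny)\,dy\geq\int_0^\infty(1-\gamma\sqrt y)^+\,dy=\frac1{3\gamma^2}.
\]
So $\gamma\geq1/\sqrt{3\beta}$. Letting $\eta\downarrow0$ and $\beta\downarrow1$ proves the lower bounds in (\ref{eq:finite}) and (\ref{eq:sepfinite}).

\medskip
\noindent\textbf{Unlimited rounds.} Set $\varepsilon:=n^{-1/2}$, and let $S_m:=\sum_{i\leq m}\ln\frac{f(x_i,r+\varepsilon v(r))}{f(x_i,r)}$. By Wald's identity, Lemma~\ref{lem:llr} and (\ref{eq:P}),
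\[
\sE[S_N]=-(1+o(1))\frac{\sE[T]}{2n}\geq-\frac\beta2-o(1).
\]
Since $\sE[\one_{A^c}e^{S_N}]\leq1$, Jensen's inequality gives $\sE[\one_{A^c}S_N]\leq-\sP(A^c)\ln\sP(A^c)\to0$. Therefore
\begin{equation}\label{eq:wald}
\sE[\one_AS_N]\geq-\beta/2-o(1).
\end{equation}
As $\sP(A)\to1$, another application of Jensen's inequality yields $\sQ_\varepsilon(A)=\sE[\one_Ae^{S_N}]\geq e^{-\beta/2}-o(1)$. By (\ref{eq:rentbound}), $\liminf\sqrt n\,\Gamma_n\geq\Lambda_Ke^{-\beta/2}$. Letting $\beta\downarrow1$ proves the lower bound in (\ref{eq:infinite}).

\subsection{Upper Bounds on the Revenue Gap}\label{app:upper}

Let $\phi(y):=(\one^G\cdot y)^+$ for bundling, and $\phi(y):=\max_B\one^B\cdot y$ for separate sales. In both cases $\phi(y)\leq\lambda(r)\|y\|_r$. Fix $\eta\in(0,1/10)$ and set
\[
\rho_n:=\frac1{\sqrt n\,\ln n},\qquad\nu(r):=(1-\eta)\,n\,w(r).
\]
A \emph{test} of report $r$ is a sample size $N$ together with an $\F_N$-measurable verdict, pass or fail.

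\begin{lem}\label{lem:impl}
Let $c/\sqrt n\leq b_n\leq C\sqrt{(\ln n)/n}$. Suppose each $r\in\Theta$ has a test in $k\leq\infty$ rounds such that, uniformly in $r,\theta\in\Theta$:
\begin{enumerate}
\item[\rm(T1)] if $|\theta-r|\leq2\rho_n$, then $\PP_\theta(\text{fail})=o(n^{-1/2})$ and $\E_\theta[N]\leq(1+o(1))\nu(r)$;
\item[\rm(T2)] $\phi(\theta-r)\,\PP_\theta(\text{pass})\leq(1+o(1))\,b_nw(\theta)$.
\end{enumerate}
Then for large $n$ there is a $k$-round bundling (respectively, separate sales) mechanism that satisfies (\ref{eq:IC}) and (\ref{eq:B}) and has gap at most $(1+\eta+o(1))b_n$.
\end{lem}

\begin{proof}
The buyer sends a message $r$ from a finite $(\rho_n/2)$-dense subset of $\Theta$. The \emph{standard offer} prices each good at $r_g-3\rho_n$. Under bundling, only the grand bundle is offered, at the sum of the prices. Let $\pi_n:=(\ln n)^{-5}$.
\begin{itemize}
\item With probability $1-\pi_n$, the seller runs the test of $r$ and makes the standard offer if it passes.
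\item With probability $\pi_n$, she audits. She draws $\lceil n(\ln n)^4\rceil$ signals in one round and computes the estimate $\hat\theta$ of Lemma~\ref{lem:est}. She makes the standard offer if $|\hat\theta-r|\leq3\rho_n$. If moreover $|\hat\theta-r|\leq\rho_n$, she lowers each of the $d$ prices by $(1+\eta)b_nw(r)/(d\pi_n)$.
\end{itemize}
In all other cases she offers nothing. The rebate tends to zero, so prices are positive for large $n$ and payoffs are bounded. By (\ref{eq:crude}), the audit satisfies $|\hat\theta-\theta|\leq\rho_n/2$ except with probability $Ce^{-c(\ln n)^2}=o(1/n)$.

By sending the nearest message, type $\theta$ earns at least $(1+\eta-o(1))b_nw(\theta)$ from the audit alone. Now consider a message with $|r-\theta|>2\rho_n$. If the audit is accurate, he gets no rebate, and any offer that follows the audit leaves him $O(\rho_n)$. By (T2), his total expected payoff is at most
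\[
(1+o(1))b_nw(\theta)+O(\rho_n)+o(1/n).
\]
Since $\rho_n=o(b_n)$, for large $n$ every optimal message lies within $2\rho_n$ of $\theta$.

Select an optimal message $r(\theta)$ measurably, and let the direct mechanism treat report $\theta$ as message $r(\theta)$. It satisfies (\ref{eq:IC}) by construction. By (T1) and (\ref{eq:w}), it draws at most $(1-\eta+o(1))n+O(n/\ln n)\leq n$ signals in expectation. Except with probability $o(n^{-1/2})$, type $\theta$ receives an offer, buys all goods, and pays at least $\one^G\cdot\theta-5d\rho_n$ before the rebate. The expected rebate is at most $(1+\eta+o(1))b_nw(\theta)$. Taking expectations over $\theta$ gives the claim.
\end{proof}

\noindent\textbf{Finitely many rounds.} Write $\nu=\nu(r)$. Draw $V$ uniformly from $[0,1]$, and let
\[
m_1:=\big\lceil3\nu V^2+n/\sqrt{\ell_1}\,\big\rceil,\qquad m_j:=\lceil n\ell_j\rceil\quad(2\leq j\leq k).
\]
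Let $\hat\theta^j$ be the estimate computed from the $j$th block of $m_j$ fresh signals; it is defined whether or not the seller reads that block. The test stops and passes at the first $j$ with
\begin{equation}\label{eq:radius}
\|\hat\theta^j-r\|_r\leq(1+\eta)^3\sqrt{2\ell_j/m_j},
\end{equation}
and fails if there is no such $j\leq k$. All these radii lie between $c/\sqrt n$ and $C(\ln n)/\sqrt n$.

To verify (T1), let $|\theta-r|\leq2\rho_n=o(n^{-1/2})$. For large $n$, a violation of (\ref{eq:radius}) implies $\sqrt{m_j}\,\|\hat\theta^j-\theta\|_\theta>(1+\eta)^2\sqrt{2\ell_j}$. By (\ref{eq:sharp}) and $m_j\geq n/\sqrt{\ln n}$, this has probability at most $C\ell_{j+1}^{-1-\eta}$. So the test fails with probability at most $Cn^{-(1+\eta)/2}$. Since $\E[3V^2]=1$,
\[
\E_\theta[N]\leq\nu+\frac n{\sqrt{\ell_1}}+1+Cn\sum_{j=2}^k\ell_j^{-\eta}=\nu+o(n).
\]

To verify (T2), first let $|\theta-r|>n^{-1/4}$. Then by (\ref{eq:crude}) the test passes with probability $o(1/n)$, which suffices. Otherwise $w(r)=(1+o(1))w(\theta)$. Let
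\[
\sigma:=(1+\eta)^3\sqrt{\frac{2\ell_1}{3\nu}},\qquad X:=\sum_{j=1}^k\|\hat\theta^j-\theta\|_r,\qquad\Delta:=\|\theta-r\|_r,
\]
where we may assume $\Delta>0$. By (\ref{eq:crude}), $\E_\theta[X]=O(\ell_1^{1/4}/\sqrt n)=o(\sigma)$. The first radius is at most $\sigma/V$. The later radii are $O(n^{-1/2})$, and so are also at most $\sigma/V$ for large $n$. Passing therefore implies $\Delta\leq\sigma/V+X$. This requires $V\leq\sigma/((1-\eta)\Delta)$ or $X\geq\eta\Delta$. By Markov's inequality,
\[
\Delta\,\PP_\theta(\text{pass})\leq\frac\sigma{1-\eta}+\frac{\E_\theta[X]}\eta=(1+o(1))\frac\sigma{1-\eta}.
\]
Multiplying by $\lambda(r)$ and using (\ref{eq:w}) gives (T2) with
\[
b_n=\frac{(1+\eta)^3}{(1-\eta)^{3/2}}\,\Lambda_*\sqrt{\frac{2L_k}{3n}}.
\]
Applying Lemma~\ref{lem:impl} and letting $\eta\downarrow0$ completes the proofs of (\ref{eq:finite}) and (\ref{eq:sepfinite}).

\medskip
\noindent\textbf{Unlimited rounds.} Here we consider bundling. The test first draws $\lceil n^{2/3}\rceil$ signals and fails unless the resulting estimate is within $2n^{-3/10}$ of $r$. By (\ref{eq:crude}), except with probability $o(1/n)$, this step retains every type within $2\rho_n$ of $r$ and eliminates every type farther than $3n^{-3/10}$ from $r$. So we need only consider $|\theta-r|\leq3n^{-3/10}$.

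Let $\delta:=I(r)^{-1}\one^G/(\lambda(r)\sqrt\nu)$. The test now draws fresh signals one at a time and computes $S_m:=Y_1+\cdots+Y_m$, where $Y_i:=\ln\frac{f(x_i,r+\delta)}{f(x_i,r)}$. It passes as soon as $S_m\leq-1/2$, and fails if this has not happened after $M:=\lceil n(\ln n)^2\rceil$ signals. Let $\tau\leq M$ be the length of this stage, and let
\[
y:=\frac{\sqrt\nu}{\lambda(r)}\,\one^G\cdot(\theta-r)=O(n^{1/5}).
\]
Then $\|\delta\|_r^2=1/\nu$ and $\delta\cdot I(r)(\theta-r)=y/\nu$. By Lemma~\ref{lem:llr}, uniformly over $a=O(n^{1/5})$,
\begin{equation}\label{eq:mgf}
\E_\theta[Y_1]=\frac{y-\frac12+o(1)}\nu,\qquad\E_\theta[e^{aY_1}]=1+\frac a\nu\Big(y+\frac{a-1}2+O(n^{-1/10})\Big).
\end{equation}

To verify (T1), note that $|\theta-r|\leq2\rho_n$ implies $y=o(1)$. Taking $a=1/2$,
\[
\PP_\theta(S_M>-1/2)\leq e^{1/4}e^{-M/(9\nu)}=o(1/n).
\]
Moreover, $-S_\tau\leq\frac12+\max_{i\leq M}|Y_i|$, and $\E_\theta[\max_{i\leq M}|Y_i|]\leq(M\,\E_\theta[Y_1^4])^{1/4}\to0$. Wald's identity and (\ref{eq:mgf}) give $\E_\theta[\tau]\leq(1+o(1))\nu$.

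To verify (T2), we show that $y^+\PP_\theta(\text{pass})\leq e^{-(1-\eta)/2}$. This is clear if $y\leq3/5$, since $3/5<e^{-1/2}$. If $y>3/5$, take $a:=1+\eta-2y<0$. The term in parentheses in (\ref{eq:mgf}) equals $\eta/2+o(1)$, so $e^{aS_m}$ is a supermartingale for large $n$. By the maximal inequality for nonnegative supermartingales,
\[
y\,\PP_\theta(\text{pass})\leq ye^{a/2}=ye^{-y}e^{(1+\eta)/2}\leq e^{-(1-\eta)/2}.
\]
Since $\phi(\theta-r)=y^+\lambda(r)/\sqrt\nu$ and $w(r)=(1+o(1))w(\theta)$, (T2) holds with
\[
b_n=\frac{e^{\eta/2}}{\sqrt{1-\eta}}\,\frac\Lambda{\sqrt{en}}.
\]
Applying Lemma~\ref{lem:impl} and letting $\eta\downarrow0$ completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Completing the Proof of Theorem~\ref{thm:sep}}

Suppose (\ref{eq:sepinfinite}) fails. By Theorem~\ref{thm:main}, there are then separate sales mechanisms, along some sequence $n\to\infty$, with $\sqrt n\,\Gamma_n\to\Lambda/\sqrt e$. We use the notation of Appendix~\ref{app:lower} with $B(\cdot)=G$, $\varepsilon=n^{-1/2}$ and $\beta\leq2$.

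We first show that sampling rarely continues once the likelihood ratio is low. By (\ref{eq:rentbound}), $\sE[\one_Ae^{S_N}]\leq\beta e^{-1/2}+o(1)$. Let $Z:=S_N+1/2$. Together with (\ref{eq:wald}), this gives
\[
\sE[\one_A(e^Z-1-Z)]\leq\tfrac32(\beta-1)+o(1).
\]
The function $e^z-1-z$ is nonnegative, and it is at least $1/e$ for $z\leq-1$. Hence $\sP(S_N\leq-3/2)\leq\frac{3e}2(\beta-1)+o(1)$. Let $m:=\lfloor5nw(r)\rfloor$ and
\[
D:=\{N>m,\ S_m\leq-5/2\}.
\]
Since $(e^{S_j})_j$ is a nonnegative $\sP$-martingale, the conditional probability of $S_N>-3/2$ given $D$ is at most $1/e$. Therefore $\sP(D)\leq7(\beta-1)+o(1)$.

Now take distinct goods $g,g'$ and a constant $b>0$. Let $\sQ'$ have the same distribution of $r$ as $\sP$, with signals drawn from the type
\[
r':=r+b\,(\one^{\{g\}}-\one^{\{g'\}})/\sqrt n.
\]
We have $v(r)\cdot I(r)(r'-r)=0$. By Lemma~\ref{lem:llr} and Lyapunov's central limit theorem, $S_m$ converges in distribution to $\mathcal N(-5/2,5)$ under $\sQ'$. So $\sQ'(S_m\leq-5/2)\to1/2$.

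The event $\{S_m\leq-5/2\}\setminus A$ is contained in $D':=D\cup(A^c\cap\{N\leq m\})$, which lies in $\F_m$ given $r$. By Lemma~\ref{lem:com} with $\eta=1$ and Jensen's inequality, $\sQ'(D')\leq C_b\sqrt{\sP(D')}$, where $C_b$ does not depend on $K$. Hence
\[
\liminf_n\sQ'(A)\geq\tfrac12-C_b\sqrt{7(\beta-1)}.
\]
On $A^r$, type $r'$ earns at least $b/\sqrt n$ by reporting $r$ and buying only good $g$. The density of $r$ under $\sQ'$ is at most $2h\max_\Theta w$. So (\ref{eq:IC}), (\ref{eq:shift}) and (\ref{eq:gap}) give
\[
\frac\Lambda{\sqrt e}=\lim_n\sqrt n\,\Gamma_n\geq\frac b{2\max_\Theta w}\Big(\tfrac12-C_b\sqrt{7(\beta-1)}\Big).
\]
Letting first $\beta\downarrow1$ and then $b\to\infty$ gives a contradiction.\qed

\subsection{Proof of Proposition~\ref{prop:needed}}

\textbf{Part 1.} For the lower bound, repeat the construction of Appendix~\ref{app:lower} with $B(\cdot)=G$ and $w\equiv1$, so that $\Lambda_K=\E[\one_K\lambda^G]$. Lemma~\ref{lem:rent} and the bound on $\sP(A^c)$ do not use (\ref{eq:w}). Let $z:=(1+\eta)^{-3}L_1$ and $\varepsilon:=\sqrt{2z/n}$. Then $\varepsilon^2T\leq2z$ always, so Lemma~\ref{lem:com} and Jensen's inequality give $\sQ_\varepsilon(A^c)\to0$. By (\ref{eq:rentbound}), $\Gamma_n\geq(1-o(1))\varepsilon\Lambda_K$. Now let $\eta\downarrow0$ and let the probability of $K$ tend to one.

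For the upper bound, we use a price of the kind proposed by FII. Draw $n$ signals and offer the grand bundle at
\[
\one^G\cdot\hat\theta_n-(1+\eta)^2\lambda^G(\hat\theta_n)\sqrt{(\ln n)/n}.
\]
By (\ref{eq:sharp}) with $z=\sqrt{\ln n}$, the buyer accepts except with probability $O(n^{-1/2})$. By (\ref{eq:crude}), $\E_\theta|\hat\theta_n-\theta|=O(n^{-1/2})$. So the gap is at most $(1+\eta)^2\,\E[\lambda^G(\theta)]\sqrt{(\ln n)/n}+O(n^{-1/2})$.

\textbf{Part 2.} Let $N^r=N$ for all $r$, and follow the argument for $k=1$ in Appendix~\ref{app:lower} with $T$ in place of $T_1$. For $k=1$, the derivation of (\ref{eq:chain}) and (\ref{eq:tail}) uses only that $N$ is a stopping time. So $\liminf_n\sQ_\varepsilon(T>ny)\geq1-\gamma\sqrt y$ for each $y>0$. By (\ref{eq:w}), the continuity of $w$ and (\ref{eq:shift}),
\begin{align*}
\sQ_\varepsilon(T>ny)&=\beta\,\E\big[\one_K(\theta)\,w(\theta)\,\PP_{\theta+\varepsilon v(\theta)}(N>nyw(\theta))\big]\\
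&\leq(1+o(1))\,\beta\,\E\big[w(\theta)\,\PP_\theta(N>(1-\eta)nyw(\theta))\big].
\end{align*}
The last expectation integrates over $y>0$ to $\E[N]/((1-\eta)n)\leq1/(1-\eta)$. Fatou's lemma gives $\beta/(1-\eta)\geq1/(3\gamma^2)$. Letting $\eta\downarrow0$ and $\beta\downarrow1$ completes the proof.\qed

\subsection{Proofs of Proposition~\ref{prop:reprice} and Corollary~\ref{cor:rounds}}

\textbf{Proposition~\ref{prop:reprice}.} Let $C_0$ and $\ell^*$ be large constants, and redefine
\[
\ell_1:=\max\{L_k,\ell^*\},\qquad\ell_{j+1}:=e^{\ell_j},\qquad m_j:=\Big\lceil\frac n4\Big(\frac{\ell_j}{\ell_1}\Big)^2\Big\rceil,\qquad\sigma_j:=\frac{C_0\ell_1}{\sqrt{n\ell_j}}.
\]
Let $J$ be the first index with $\ell_J\geq\frac12\ln n$. By induction $\ell_j\geq L_{k+1-j}$ for $j\leq k$, so $J\leq k$. In round $j\leq J$, the seller computes the estimate $\hat\theta^j$ of Lemma~\ref{lem:est} (with $\eta=1/2$) from $m_j$ fresh signals and posts
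\[
p_j:=\one^G\cdot\hat\theta^j-3\sigma_j.
\]
The buyer's surplus from accepting is $3\sigma_j-\zeta_j$, where $\zeta_j:=\one^G\cdot(\hat\theta^j-\theta)$. We have $m_j\sigma_j^2\geq C_0^2\ell_j/4$. By (\ref{eq:crude}), we can thus fix $C_0$ so that
\begin{equation}\label{eq:zeta}
\PP_\theta(|\zeta_j|>\sigma_j)\leq Ce^{-3\ell_j},\qquad\E_\theta[(|\zeta_j|-\sigma_j)^+]\leq C\sigma_je^{-3\ell_j},
\end{equation}
where $C$ does not depend on $n$, $k$ or $\ell^*$. For large $\ell^*$ we also have $\sigma_{j+1}\leq\sigma_j/4$.

Let $W_j:=\sum_{j<i\leq J}(|\zeta_i|-\sigma_i)^+$. No round after $j$ gives the buyer more than $4\sigma_{j+1}+W_j\leq\sigma_j+W_j$. Let $\mathcal G_j$ be his information in round $j$. If he optimally declines $p_j$, then almost surely
\[
3\sigma_j-\zeta_j\leq\sigma_j+\E[W_j\mid\mathcal G_j],
\]
and so $\zeta_j>\sigma_j$ or $\E[W_j\mid\mathcal G_j]\geq\sigma_j$. By (\ref{eq:zeta}) and Markov's inequality, whatever $\mathcal G_j$ is, he reaches and declines $p_j$ with probability at most $Ce^{-3\ell_j}=C\ell_{j+1}^{-3}$.

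The expected number of signals is therefore at most $n/4+1+Cn\sum_{j\geq2}\ell_j^{-1}$. This is at most $n$ for $n\geq4$ once $\ell^*$ is large. Trade fails with probability at most $Ce^{-3\ell_J}\leq Cn^{-3/2}$. The buyer's expected surplus is at most $4\sigma_1+\E[W_0]=O(\sigma_1)=O(\sqrt{L_k/n})$. The gap to the first-best is the sum of this surplus and the value of lost trade, which proves the claim.\qed

\medskip
\noindent\textbf{Corollary~\ref{cor:rounds}.} Consider the scheme above with a buyer who sees only the posted prices. Define a direct mechanism that runs the reported type's optimal stopping rule and offers the price at which this rule accepts, if there is one. This is a $k$-round bundling mechanism that satisfies (\ref{eq:B}). It satisfies (\ref{eq:IC}), because the payoff from any report is also available in the scheme. So both gaps are $O(\sqrt{L_k/n})$.

Conversely, every subsequence has a further subsequence along which $L_k$ either diverges or is bounded. The matching lower bound follows from (\ref{eq:finite}) in the first case, and from (\ref{eq:infinite}) and $R^{\rm SB}_{n,k}\leq R^{\rm SB}_{n,\infty}$ in the second. Finally, the first $k$ with $L_k=1$ differs from $\ln^*n$ by at most one. So $L_{k_n}$ is bounded if and only if $k_n\geq\ln^*n-O(1)$.\qed

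\end{document}
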